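# Deterministic almost-linear time for T-joins and the Chinese postman problem with small lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find a minimum $T$-join in an undirected graph with integer lengths $w$ in deterministic time $H^{1+o(1)}$, where $H=n+m+\sum_e|w_e|+2$. The bound is pseudopolynomial. It is almost linear for unweighted graphs, and whenever the average absolute length is subpolynomial. For such lengths we obtain exact almost-linear algorithms for the Chinese postman problem, undirected shortest paths with negative edges, and planar maximum cut. The algorithm alters a packing of odd cuts one layer at a time. A diffusion of the unmatched vertices selects the layers, and its energy limits how often a layer is rebuilt.

## 1 Introduction

A $T$-join is an edge set whose vertices of odd degree are exactly those of $T$. With unit lengths and $T=V$, minimizing it already decides whether a perfect matching exists. For general $T$ the terminals may be far apart, and a primal-dual algorithm meets a new matching problem at each distance. We solve this whole sequence in almost the time needed to read the graph.

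**Theorem 1.1 (Joins).** *Let $G$ be a connected undirected graph with $n$ vertices, $m$ edges and integer lengths $w_e$ of either sign. Put $H=n+m+\sum_e|w_e|+2$. Given a vertex set $T$ of even size and a vertex $r$, a deterministic algorithm finds in time*

$$H^{1+o(1)} \tag{1}$$

*a minimum-length $T$-join and, for every vertex $v$, the minimum length of a $(T\triangle\{r\}\triangle\{v\})$-join.*

A packing of odd cuts divides the graph into layers. A matching obstruction in the top layer lets us bury part of that layer and uncover others (Section 2). We spread the unmatched vertices fractionally over the top layer. A level set of their density contains an obstruction that can be found in time almost linear in its own size (Section 3). Each burial reserves some of the fractional mass, and one energy inequality bounds the total work (Section 4).

Section 5 derives the bounds in Table 1. For lengths of polynomial magnitude, (1) is not almost linear, and we do not settle that case.

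Table 1: Running times for $m=O(n)$ and integer lengths of bounded magnitude.

| Problem | Published bound | This paper |
|---|---|---|
| Minimum $T$-join, postman tour | $\widetilde O(n^{3/2})$ [2, 8, 10] | $n^{1+o(1)}$ |
| Undirected negative cycle or shortest path | $\widetilde O(n^{3/2})$ [8, 10] | $n^{1+o(1)}$ |
| Planar maximum cut | $O(n^{3/2}\log n)$ [1, 19] | $n^{1+o(1)}$ |

**Prior work.** Edmonds and Johnson [9] solved the join problem in polynomial time. Seymour [18] proved the cut-packing theorem for bipartite graphs, and Sebő [17] described the layered structure of an optimal packing. Section 2 puts that structure in a form suited to local changes. Pettie [16] reduces maximum-weight matching with weights at most $W$ to $W$ cardinality problems. That bound does not extend to joins, whose dual sets can be deeply nested even for unit lengths. The near-linear algorithm for negative lengths in [3] concerns directed graphs.

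OpenAI [15] gave a randomized almost-linear algorithm for cardinality matching, and Liu [13] gave a deterministic one. From [15] we take fractional allocations between single vertices and factor-critical sets, the contraction of minimal tight sets, the removal of undersupplied parts, and exploration guided by a barrier method. From [13] we take the clipped logarithm and the circulation oracle, which builds on [5, 6]. Level cuts are a standard tool for local flows [12].

Our additions are a single energy that isolates both undersupplied and oversupplied sets, the local rebuilding of layers, and the credits that bound repeated rebuilding.

We use a word RAM. Maximum matchings are computed deterministically in almost-linear time by [13, Theorem 1.1]. So are minimum-cost flows, with logarithmic dependence on capacities and costs [4]. A graph is *factor-critical* if deleting any one vertex leaves a perfectly matchable graph.

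We also use the Gallai–Edmonds theorem [14]. The vertices missed by some maximum matching induce factor-critical components. Every maximum matching is near-perfect on each component and matches their outside neighbors into distinct components. It matches the remaining vertices among themselves. One maximum matching yields this decomposition in near-linear time.

## 2 Layers of a cut packing

**Unit lengths.** Symmetric difference with the set of negative edges replaces $w$ by $|w|$, changes $T$ by a fixed set, and shifts all join lengths by a constant. Contract the zero edges, adding parities. A spanning forest of these edges restores the parities at the end. Discard loops, replace each remaining edge by a path of $2|w_e|$ edges, and replace $T$ by $T\triangle\{r\}$.

We may now assume that $G=(V,E)$ is connected and bipartite, with unit lengths, $1\le|E|=O(H)$ and $|T|$ odd. Write $\tau(v)$ for the least size of a $(T\triangle\{v\})$-join. We need all values $\tau(v)$ and one optimal join.

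**Layers.** A *packing* is a laminar family $\mathcal L$ of proper subsets $S\subset V$ with $|S\cap T|$ odd and with pairwise disjoint cuts $\delta(S)$. A vertex *belongs to* the smallest member of $\mathcal L\cup\{V\}$ that contains it. By disjointness, an edge of $\delta(S)$ joins a vertex belonging to $S$ to a vertex belonging to the parent of $S$.

For each $v\in V$ take a cycle $\Gamma_v$ of length $2\deg v+2$, or $2\deg v+3$ if $v\in T$. Reserve disjoint pairs of consecutive vertices on it, one for each edge at $v$. For each $S\in\mathcal L$ take a *set vertex* $[S]$. If $e\in\delta(S)$ has its end $v$ outside $S$, join $[S]$ to both vertices of the pair for $e$ on $\Gamma_v$.

The *layer* $\Lambda_S$ is induced by the set vertices of the children of $S$ and the cycles of the vertices belonging to $S$. Every edge lies within one layer and has an end on a cycle. Cycle vertices have degree at most three. Write $\Lambda=\Lambda_V$ for the top layer. Fix $P=\Theta(H)$ bounding the total number of vertices and edges in all layers of any packing.

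Call a packing *critical* if $\Lambda_S$ is factor-critical for every $S\in\mathcal L$. We start with the empty packing, keep it critical, and stop when $\Lambda$ is factor-critical too.

**Lemma 2.1 (Decoding).** *If the packing is critical and $\Lambda$ is factor-critical, then $\tau(v)$ is the number of sets of $\mathcal L$ that miss $v$. One perfect-matching computation per layer gives an optimal join.*

*Proof.* A $(T\triangle\{v\})$-join meets the cut of every set that misses $v$. This gives the lower bound.

Build $J$ from the top down, deleting one vertex from each layer $\Lambda_S$ and matching the rest perfectly. If $v$ belongs to $S$, delete a vertex of $\Gamma_v$. If $v$ lies in a child $S'$, delete $[S']$. If $v\notin S$, the parent layer has matched $[S]$ to the pair of some $e\in\delta(S)$. Put $e$ in $J$ and delete a vertex from the cycle of its end in $S$.

The number of vertices of $\Gamma_u$ not matched inside $\Gamma_u$ is $\deg_J u$, plus one if $u=v$. This number has the parity of $|\Gamma_u|$. Hence $J$ is a join of the claimed size. □

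In a critical packing, all cycles in one component of a layer come from one side of the bipartition. Indeed, each child layer is connected, so by induction the inner ends of its cut lie on one side. The outer ends then lie on the other. Thus each component of $\Lambda$ has a *side*.

**Lemma 2.2 (Move).** *Let the packing be critical. Let $Y$ be a family of disjoint proper subsets of $V(\Lambda)$ inducing factor-critical graphs, and let $I$ be a set of other vertices. Assume that*

1. *every edge leaving a member of $Y$ ends in $I$;*
2. *every nonempty $I'\subseteq I$ is adjacent to more than $|I'|$ members of $Y$;*
3. *all members of $Y$ lie in components of the same side.*

*Then $I$ consists of set vertices, and each $B\in Y$ consists of set vertices and whole cycles. Let $U_B\subset V$ be the union of the sets and vertices that $B$ represents. Replacing the sets represented in $I$ by the sets $U_B$ gives a critical packing.*

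*Proof.* Suppose $I'=I\cap\Gamma_v$ is nonempty. The cycle $\Gamma_v$ and its adjacent set vertices outside $I$ have a Hamiltonian cycle, obtained by inserting each set vertex at one of its pairs. Deleting $I'$ leaves at most $|I'|$ paths, all avoiding $I$. By condition 1, each path meets at most one member of $Y$. Every member adjacent to $I'$ meets a path, contrary to condition 2. Hence $I$ meets no cycle, and condition 1 gives the form of $B$.

All neighbors of a set vertex in $B$ lie on cycles, so they are in $B$. In particular $B$ contains a cycle, and $U_B$ is a new set. Also $|U_B\cap T|\equiv|B|\equiv1\pmod 2$.

An edge of $\delta(U_B)$ starts at a vertex $v$ with $\Gamma_v\subseteq B$. If it ends in a maximal set $S$, then $[S]\in I$, so its old cut is removed. Otherwise it ends at a vertex belonging to $V$ on the opposite side. It then lies in no old cut, and by condition 3 in no other new cut. The cuts therefore remain disjoint. The layer of $U_B$ is $\Lambda[B]$, and the layers of the retained sets are unchanged. □

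The move *buries* the vertices of the members of $Y$. It replaces them and $I$ by the graph $\mathcal R$ induced on the vertices $[U_B]$ and the uncovered layers $\Lambda_S$, $[S]\in I$. Edges between the other vertices of $\Lambda$ are unchanged.

If $B$ was adjacent to $[S]$, then $[U_B]$ is adjacent to $\Lambda_S$. Since $\Lambda_S$ is factor-critical, a matching of $I$ into $Y$ *lifts* to a matching of $\mathcal R$. The lift misses exactly the vertices $[U_B]$ of the unmatched members $B$.

## 3 Diffusion and level cuts

Put $L=\lceil C\log P\rceil$ for a sufficiently large constant $C$. Constants hidden in the energy estimates do not depend on $C$. Instances with bounded $P$ are solved directly.

**Proposition 3.1 (Circulation oracle [13, Proposition 2.1 and Sections 4.2, 4.4]).** *There is $\rho=P^{-o(1)}$ with the following property for each $\eta=P^{-o(1)}$. A deterministic structure maintains a multigraph whose edges have a value, a price $\gamma_e$ and a length $\ell_e>0$, all of polynomial range. Edges may be inserted, deleted, read and changed.*

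*A query either certifies that $\gamma^{\mathsf T}y\le\sum_e\ell_e|y_e|$ for every circulation $y$, or adds to the values a circulation with*

$$\sum_e\ell_e|y_e|\le\eta,\qquad \gamma^{\mathsf T}y\ge\rho\eta .$$

*It reports every edge whose value has moved by more than $\eta/\ell_e$ since it was last set or reported. Each operation, including its reports, takes amortized time $P^{o(1)}$.*

This form follows by scaling the circulation returned in [13] to traversal length between $\eta/2$ and $\eta$.

### 3.1 An asymmetric energy

A *diffusion* is a directed network. Each arc has a capacity $u_e$ and a flow $f_e$, and is inserted with $1\le f_e\le u_e-1$. Each vertex has a supply, an integer *size* $s_v\ge\max(1,\deg v)$, and a *weight* $a_v\ge s_v$. Its *excess* $z_v$ is its supply plus its net inflow, and its *level* is $z_v/a_v$. A function evaluated on a set denotes the sum of its values.

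Define $\omega$ by $\omega(0)=0$ and

$$\omega'(t)=\begin{cases}\min(t,\,5L^2),&t\ge0,\\ \max(L^4t,\,-2L^5),&t<0.\end{cases}$$

The *energy* is $\Phi=\sum_v a_v\,\omega(z_v/a_v)$. The function $a\,\omega(z/a)$ is nonnegative and at least $|z|-a$. By convexity it is subadditive in $(a,z)$ and nonincreasing in $a$. Adding a unit of excess costs at most $5L^2$ energy. Removing one costs at most $2L^5$.

An *edit* is a batch of insertions, deletions and changes made by the calling algorithm. Let $E^+$ and $E^-$ be the total increase and total decrease of $\Phi$ over all edits. Let $A$ count the inserted arcs. Moving an end of an arc does not count toward $A$.

**Lemma 3.2 (Settling).** *Suppose all data, $A$ and $E^+$ are polynomial in $P$. The flow can be adjusted after each edit so that $0<f_e<u_e$ and*

$$\Phi+E^-\le E^++O(A\log P). \tag{2}$$

*Stored copies of the flows are accurate to one percent, and stored excesses to $1/100$. The total time is $P^{o(1)}$ times the sum of $E^+$ and the number of records edited.*

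*Proof.* Let $\phi$ be the logarithm extended by its tangent below $\delta=P^{-c}$, where $c$ is a large constant. Put

$$\Pi=\sum_e\bigl[\phi(f_e-1)+\phi(u_e-1-f_e)\bigr]-\Phi .$$

Join each vertex $v$ to a ground vertex by an edge of value $z_v$ and length $1/4$. Give arc $e$ length $\phi'(f_e-1)+\phi'(u_e-1-f_e)$. Prices are the partial derivatives of $\Pi$. Evaluate prices and lengths at the stored values, and refresh these at each report. To *settle*, query Proposition 3.1 with $\eta=\rho/L^5$ until it gives its certificate.

During a step each value stays within $2\eta/\ell_e$ of its stored copy. Its derivative therefore differs from its price by $O(L^4\eta)\ell_e$. The step raises $\Pi$ by at least $\rho\eta-O(L^4\eta^2)\ge\rho\eta/2$.

Let $d_e$ be the distance from $f_e$ to $[1,u_e-1]$. The two terms of arc $e$ sum to at most $2\log u_e-d_e/(2\delta)$ by [13, Eq. (4)]. Inserting or deleting an arc lowers the arc terms by $O(\log P)$. After $q$ steps,

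$$\Phi+E^-+\frac{q\rho\eta}{2}+\sum_e\frac{d_e}{2\delta}\le E^++O(A\log P).$$

This gives (2), the time bound, and $d_e\le1/2$. The reporting rule gives the stated accuracy. □

### 3.2 Cuts at high and low levels

The residual capacity of an arc is $u_e-f_e$ forward and $f_e$ backward. Write $\operatorname{out}(Z)$ and $\operatorname{in}(Z)$ for the residual capacity leaving and entering $Z$.

**Lemma 3.3 (Level cuts).** *Let a settled diffusion have total size less than $2^L$.*

*(a) If some stored level is at least $5L^2$, one can find a nonempty set $Z$ with all stored levels at least $4L^2$ that maximizes $20s(\cdot)-\operatorname{out}(\cdot)$ among its own subsets. In particular $\operatorname{out}(Z)\le20s(Z)$.*

*(b) If some stored level is at most $-2L$, one can find a nonempty set $Z$ with all stored levels at most $-L$ and $\operatorname{in}(Z)\le20s(Z)$.*

*In both cases the time is $s(Z)P^{o(1)}$.*

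*Proof.* For (a), let $W_j$ contain the vertices with stored level at least $j$. We maintain these sets in buckets. Some integer $j\in[4L^2,4L^2+L)$ has $s(W_j)\le2s(W_{j+1})$.

Reduce each residual capacity by one, stopping at zero. Take a maximum flow from $W_{j+1}$ to the complement of $W_j$, of value $F$. We may assume it uses only the at most $s(W_j)$ arcs incident to $W_j$. Close it through the ground vertex to obtain a circulation $y$.

The ground edges contribute at least $F$ to its price and exactly $F/2$ to its length. On an arc, $\ell_e|y_e|-\gamma_ey_e$ equals $2|y_e|$ times the derivative of $\phi$ at the stored slack being consumed. This is at most $3$. The certificate of Proposition 3.1 now gives $F\le6s(W_j)$.

Restoring the capacities, we obtain a set $W_{j+1}\subseteq Z_0\subseteq W_j$ with $\operatorname{out}(Z_0)\le7s(W_j)$. Thus $20s(Z_0)-\operatorname{out}(Z_0)\ge3s(W_j)$. One minimum cut finds a maximizer $Z$ of this expression over all subsets of $W_j$. It has $s(Z)\ge3s(W_j)/20$, which pays for the computation.

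For (b), use the sets with stored level at most $-j$, for $j\in[L,2L)$, and reverse the flow. □

### 3.3 A local search for a small cut

The capacity of a vertex set is the total capacity of the arcs leaving it.

**Lemma 3.4.** *Consider a capacitated digraph of bounded degree, possibly infinite, given by adjacency queries. Fix a vertex $p$ and polynomially bounded numbers $\kappa,d\ge1$. In time $dP^{o(1)}$ one can either find a finite set containing $p$ of capacity less than $5\kappa/4$, or certify that no set of at most $d$ vertices containing $p$ has capacity at most $\kappa$.*

*Proof.* Scale so that $\kappa=L^3d$. Cap the capacities at $2\kappa$, round them up, and add two. Start a diffusion at $p$ with supply $5\kappa/4$. Other vertices enter with supply zero. All sizes and weights equal the degree bound.

While an unexplored vertex has stored level at least $L^2$, *explore* it. Insert its outgoing arcs with flow one, lower its supply by $L$, and settle. This edit lowers the energy by $\Omega(L^3)$. The initial energy is $O(L^2\kappa)$, so (2) allows only $O(L^2d)$ explorations.

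A set of the kind to be excluded retains excess at least $\kappa/4-O(Ld)$ on weight $O(d)$. It therefore contains a stored level of at least $5L^2$. If no such level occurs, give the certificate.

Otherwise take $Z$ from Lemma 3.3(a). All its vertices are explored, so its capacity is $\operatorname{out}(Z)-z(Z)$ plus its total supply. Since $z(Z)>20s(Z)$, the capacity is less than the supply. Hence $p\in Z$ and the capacity is less than $5\kappa/4$. □

## 4 A phase

**Proposition 4.1.** *Let the packing be critical, and let a maximum matching of $\Lambda$ miss $K$ vertices. In time $P^{1+o(1)}$ one can obtain a critical packing whose top layer either is factor-critical or has a matching missing at most $K-2K/L^3$ vertices.*

The top layer has odd order, so $K\ge1$. After $O(L^4)$ phases the first alternative must occur. Lemma 2.1 then proves Theorem 1.1. The rest of this section proves the proposition.

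### 4.1 Rows, columns and mass

Put $Q=\lceil L^5P/K\rceil$ and $\lambda=3L$. We partition $V(\Lambda)$ into *columns*, *rows* and matched pairs. A column induces a factor-critical graph, and a row is a single vertex. Initially the $K$ missed vertices are the columns and there are no rows.

Each edge end in a column is either *scanned* or unscanned. A scanned edge stays inside the column or leads to a row. In the second case it is an arc from the column to the row, of capacity $P^3$. Rows, columns and arcs form a diffusion.

The size of a column is at least its number of vertices plus its number of scanned ends. The size of a row exceeds its degree. Sizes never decrease, and they add under merges. A set vertex inside a column may hold a *credit*, issued in Section 4.4. The weight of a row or column is its size plus its credits. The initial columns have size and weight one.

The *mass* $\mu$ of a column is $Q$ minus its outflow. The mass of a row is its inflow minus $Q$. Supplies are set so that $z_v=\mu_v-\lambda a_v$. For a set $Z$, let $\sigma(Z)$ be its number of columns minus its number of rows. Then

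$$Q\,\sigma(Z)=\mu(Z)+f(\text{arcs leaving }Z)-f(\text{arcs entering }Z). \tag{3}$$

Except during a run of prunings, the arcs contain a matching that covers all rows. It extends to a matching of $\Lambda$ with one missed vertex in each unmatched column. Write their number as $K-2g$, and call $g$ the number of *gains*. The phase ends as soon as $g\ge K/L^3$.

Until then, settle the diffusion and apply the first available rule.

1. If a stored level is at most $-2L$, prune (Section 4.3).
2. If a column of stored level at least $L^2$ has an unscanned end, scan it (Section 4.2).
3. Move the packing (Section 4.4).

When rule 1 is unavailable, every vertex has $\mu_v\ge(L-1)a_v$. By (3), every nonempty set of rows then has arcs from more columns than it has rows.

Section 4.5 shows that the total weight and the energy stay below $PL^{O(1)}$, and we use this inductively. It bounds all excesses and hence all flows by $PL^{O(1)}$. Thus no arc leaves a set from Lemma 3.3(a), and no arc enters a set from Lemma 3.3(b).

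### 4.2 Scanning an edge

A scan raises the size of its column $o$ by one. If the edge stays inside $o$, nothing else changes. If it leads to a row, insert the arc with flow $\lambda$ and raise the size of the row by one.

If it leads to a vertex $v$ matched to $v'$, make $v$ a row of size three and $\{v'\}$ a column of size two. Insert the arc from $o$ with flow $5\lambda$ and the arc from $\{v'\}$ with flow $Q-2\lambda$. Both new vertices have excess zero.

In each case the excess of $o$ falls by at most $6\lambda$ and stays nonnegative. The energy does not increase.

It remains to treat an edge to another column $o'$. Call a set of rows and columns *tight* if no arc enters it and it has $\sigma=1$. By (3), a tight set has weight at most $Q$.

**Lemma 4.2.** *If some tight set contains $o$ and $o'$, there is a unique minimal one, and its union is factor-critical. It can be found in time $dP^{o(1)}$, where $d$ counts its arcs. Otherwise this is detected in time $QP^{o(1)}$.*

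*Proof.* Two tight sets containing $o$ have a tight intersection. Indeed, $\sigma$ is modular, and it is positive on nonempty sets with no entering arc.

Let $Z$ be the minimal tight set. By Hall's theorem its rows can be matched to all its columns but any chosen one. To omit a row instead, use the edge between $o$ and $o'$ and match the other rows to the other columns. A Hall violator, with its neighbors, would be a smaller tight set containing $o,o'$. Hence the union of $Z$ is factor-critical.

For the search, maintain at each row and column a balanced binary tree whose leaves are its arcs. Identify the two leaves of each arc, and direct every tree edge both ways. In the tree of a column, an edge pointing away from the root has capacity equal to the stored flow below it. All other tree edges have capacity $2Q$.

From each root start an infinite path. Its first capacity is the stored mass, and its later capacities are $2Q$. Join a source $p$ to the roots of $o,o'$ with capacity $2Q$.

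Take a tight set containing $o,o'$ with $d$ arcs. Then $p$, the roots of this set and the tree paths to its arcs form a set of $O(d\log P)$ vertices. By (3), its capacity is at most $1.01Q$.

Conversely, consider a finite set containing $p$ of capacity less than $1.3Q$. Let $Z$ contain the rows and columns whose roots it includes. No edge of capacity $2Q$ is cut, so $o,o'\in Z$ and no arc enters $Z$. The capacity is at least the stored value of the right side of (3). Thus $\sigma(Z)<2$, and $Z$ is tight.

Apply Lemma 3.4 with $\kappa=1.01Q$, doubling the vertex bound up to $O(Q\log P)$. If it finds a tight set, match the rows of that set to its columns other than $o$. Close $\{o,o'\}$ under passing from a column to its matched row and from a row to its neighbors. The result is the minimal tight set. □

If the tight set exists, merge it into one column and delete its internal arcs. Masses add by (3), so the energy does not increase. The deleted arcs pay for the search. Keep the constituent of largest size and move the arc ends of the others. Each end then moves $O(\log P)$ times.

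Otherwise Hall's condition for the rows survives the deletion of $o$ and $o'$. Match their union perfectly using the scanned edge, and turn it into pairs. This is one gain. It removes weight at most $2Q$ and takes at most $2Q$ mass from the rows. The energy rises by $O(L^5Q)$.

### 4.3 Pruning

Take $Z$ from Lemma 3.3(b), delete it from the diffusion, and settle. Repeat until rule 1 is unavailable. Let $Z_*$ be the union of the sets deleted in this run.

The remaining masses are positive, so the remaining rows can be matched. Every row in $Z_*$ had all its neighbors in $Z_*$. Hence the matching that existed before the run also matches these rows within $Z_*$. Compute such a matching and extend it inside the columns. Turn $Z_*$ into pairs and $\sigma(Z_*)$ singleton columns of size one. Cancel its credits and clear its scan marks.

Deleting one set $Z$ removes energy at least $L^4(L-1)^2a(Z)/2$. The other rows lose at most $20s(Z)$ mass, which costs $O(L^5a(Z))$. By (3), $Q\sigma(Z)\le(\lambda+20)a(Z)$. The new singleton columns therefore cost $O(L^3a(Z_*))$ in all. The edits of the run have a net energy decrease of at least

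$$L^6a(Z_*)/4. \tag{4}$$

### 4.4 Moving the packing

When rules 1 and 2 are unavailable, some stored level is at least $5L^2$ (Section 4.5). Take $Z$ from Lemma 3.3(a). Split it according to the sides of the components of $\Lambda$, and keep the part of larger size. The objective in that lemma is additive over the two parts, so its conclusions still hold.

Let $Y$ be the columns of $Z$ and $I$ its rows. If a member of $Y$ is all of $\Lambda$, the phase ends with a factor-critical top layer. Otherwise we check Lemma 2.2.

The columns of $Y$ are fully scanned and no arc leaves $Z$, which gives condition 1. For condition 2, let $Z'$ consist of a nonempty set of rows in $I$ and their neighbors in $Y$. Apply (3) to $Z$ and $Z\setminus Z'$. Maximality gives

$$Q\sigma(Z')=\mu(Z')-\operatorname{out}(Z)+\operatorname{out}(Z\setminus Z')\ge\mu(Z')-20s(Z')>0 .$$

Perform the move and delete $Z$ from the diffusion. Arcs from other columns to $I$ disappear with their edges. New edge ends at surviving columns are unscanned. Give $[U_B]$ the credit

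$$c_B=L|B|+(\text{credits held in }B).$$

Compute the Gallai–Edmonds decomposition of $\mathcal R$. Its factor-critical components become columns, their neighbors become rows, and the rest becomes pairs. Insert all edges of $\mathcal R$ between these columns and rows as arcs, and assign the least admissible sizes. Cancel $c_B$ if $[U_B]$ is not in a column.

Matchings of $I$ into $Y$ lift to $\mathcal R$. A maximum matching of $\mathcal R$ therefore misses $\sigma(Z)-2g'$ vertices for some number $g'\ge0$ of gains. Write $|\mathcal R|$ for its number of vertices and edges.

**Lemma 4.3.** *Flows on the new arcs can be chosen in time $(s(Z)+|\mathcal R|)P^{o(1)}$ so that the move raises the energy by*

$$O\bigl(L^5(s(Z)+g'Q)+L^6|\mathcal R|\bigr). \tag{5}$$

*The cancelled credit is $O(s(Z)+g'Q)$.*

*Proof.* Restrict the old flow to arcs from $Y$ to $I$, and trim each row sum to at most $Q$. The total amount missing from these sums is at most $\operatorname{out}(Z)$. Since $I$ can be matched into $Y$, augmenting paths complete the row sums to $Q$ with column sums at most $Q$.

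The result is $Q$ times a convex combination of matchings that cover $I$. In it, the columns have lost at most $\operatorname{out}(Z)$ of their old masses in total. Lift each matching to $\mathcal R$ and augment it to a maximum matching. This covers $2g'$ further vertices. The average, multiplied by $Q$, is a flow on the new arcs with row sums $Q$.

Define the *demand* of a new column as the sum of the old masses $\mu_B$ of its vertices $[U_B]$. The *shortfall* is the total unmet demand plus the old masses of those $[U_B]$ outside the columns. The flow just constructed has shortfall at most $\operatorname{out}(Z)+2g'Q$.

One minimum-cost flow finds an allocation with row sums $Q$, nonnegative masses and shortfall $O(s(Z)+g'Q)$. Add one to the flow on each new arc. Since $c_B\le La_B\le\mu_B/\lambda$, the shortfall bounds the cancelled credit.

We estimate the energy in three stages. First change the weight of each old column $B$ to $c_B$, keeping its mass. Its excess stays nonnegative. In this range, adding weight lowers the energy, and removing a unit of weight costs $O(L^4)$. At most $s_B$ units are removed.

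Next merge the columns whose vertices $[U_B]$ lie in the same new column, discard those in no new column, and change to the new masses. Merging and discarding cost nothing. Removing mass costs at most $2L^5$ times the shortfall.

By (3), the mass added is at most $\mu(I)$ plus the shortfall, at cost $5L^2$ per unit. The deleted rows had energy at least $5L^2\mu(I)-O(L^4s(I))$, which pays for the term $\mu(I)$. Columns outside $Z$ regain $\operatorname{out}(Z)$ mass, at cost $O(L^2s(Z))$.

Finally add the new sizes to the weights and the extra unit to each arc. Each of these $O(|\mathcal R|)$ units costs $O(\lambda L^5)$. □

### 4.5 Total work

Consider any time before the phase ends. Let $N$ be the total size created, $X$ the total weight pruned, and $b$ the number of burials of vertices.

A vertex is uncovered only if it was below the top layer initially or has since been buried. Each new set vertex buries at least one vertex, and each new edge comes from a buried cycle. Hence $\sum|\mathcal R|=O(P+b)$, and $O(P+b)$ edge ends ever appear in the top layer.

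An end is scanned again only after its column has been pruned or turned into pairs. Thus

$$N=O(P+b+X+gQ). \tag{6}$$

The credit of $[S]$ is at most $L$ times the number of vertices in the layers inside $S$. The outstanding credit is therefore at most $LP$, while the credit issued is $Lb$. The sizes of the sets $Z$ used in moves sum to at most $N$. Counting cancellations gives

$$Lb\le LP+O(X+N+gQ). \tag{7}$$

The initial energy is $O(L^2KQ)$, and at most $N$ arcs have been inserted. Substitute (4), (5) and the cost of gains into (2):

$$L^6X=O\bigl(L^2KQ+L^5(N+gQ)+L^6(P+b)\bigr). \tag{8}$$

Together, (6)–(8) yield

$$N+X=O\bigl(P+gQ+KQ/L^4\bigr)+O\bigl((N+X)/L\bigr).$$

The last term is absorbed for large $C$. Since $g<K/L^3$ and $P\le KQ/L^5$,

$$N+X+b=O(KQ/L^3)=O(L^2P). \tag{9}$$

With (2), this gives the bounds on weight and energy used above. The current weight is at most $N+LP=O(KQ/L^3)$. The current mass is $(K-2g)Q\ge KQ/2$. Some level is therefore $\Omega(L^3)$, as rule 3 requires.

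Every scan creates size, and every pruning or move removes size. Hence there are $O(N)$ applications of the rules. Searches for tight sets cost $(N+gQ)P^{o(1)}$. Level cuts and static computations cost $(N+P+b)P^{o(1)}$, since induced subgraphs can be listed from their cycle vertices.

The last operation of the phase adds $O(P)$ size and at most $K$ gains. The edits thus add $PL^{O(1)}$ energy in all, and settling takes $P^{1+o(1)}$ time by Lemma 3.2. This proves Proposition 4.1 and Theorem 1.1. □

## 5 Tours, distances and planar cuts

**Corollary 5.1.** *Let $G$, $w$ and $H$ be as in Theorem 1.1. Each of the following can be found deterministically in time $H^{1+o(1)}$.*

1. *For $w\ge0$, a shortest closed walk using every edge.*
2. *A negative cycle or, if there is none, the shortest simple-path lengths from a given vertex to all others.*
3. *For $w\ge0$, a minimum-cost perfect matching of an even vertex set in the shortest-path metric.*
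4. *For planar $G$, a cut of maximum weight.*

*Proof.* The reductions are classical [9, 11, 17]. For item 1, duplicate a minimum join of the odd-degree vertices and take an Euler tour.

An $\emptyset$-join is an edge-disjoint union of cycles, so a minimum one contains a negative cycle whenever one exists. Otherwise every $\{r,v\}$-join is a simple path together with cycles of nonnegative length. The values in Theorem 1.1 for $T=\emptyset$ are then the distances from $r$. This gives item 2.

For item 3, split a minimum $T$-join into $|T|/2$ paths and some cycles. Conversely, the symmetric difference of the shortest paths of any pairing is a $T$-join of no greater length.

For item 4, the cuts of $G$ are the $\emptyset$-joins of its planar dual. Negate the weights and minimize. □

Item 4 includes the ground state of a planar Ising model with couplings $\pm1$ and no external field. Theorem 1.1 also gives exact minimum-weight decoding of the toric code under uniform bit-flip noise [7], in almost-linear time for every syndrome.
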